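# The Optimal Rate for Estimating a Latent-Factor Stochastic Discount Factor in a Gaussian Economy with Stock Turnover

Claude

*Autonomous unpublished manuscript*

**Abstract**

I determine how accurately the realized stochastic discount factor (SDF) can be recovered when factors are latent and stocks enter and leave the sample. The economy is Gaussian, has a fixed number $K\ge3$ of factors, and is not priced by the equal-weighted portfolio alone. For every listing pattern independent of returns, the squared error of any estimator is at least of the order of an effective resistance. I attain this bound for stationary Poisson listings in which a fixed share of stocks lives at least $16(K+5)$ periods. With $N$ stocks per date, $T$ dates and lifetime $L$, the optimal squared error is of order

$$\frac1T+\int_0^1\frac{d\omega}{1+N\,\mathbb E\min(1,L^2\omega^2)}$$

in probability. For a fixed lifetime distribution with finite variance, the error cannot fall below order $N^{-1/4}$ however long the sample, and $\sqrt T$-consistency is possible exactly when $N$ grows at least as fast as $T^2$.

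JEL classification codes: G12, C38

Keywords: latent factors, lower bound, stochastic discount factor, unbalanced panel

## 1 Introduction

Under exact factor pricing, the stochastic discount factor (SDF) is an affine function of the factors, and its value does not depend on how they are rotated. Kim and Korajczyk (2018, 2024), hereafter KK, use this fact to estimate the SDF from short-lived stocks. They divide the sample into short blocks and combine bias-corrected block moments. With observed factors their estimator is $\sqrt T$-consistent once $N$ grows slightly faster than $T$. With latent factors they prove consistency, assuming factor estimates that share one rotation over the whole sample.

This paper asks how far the latent-factor result can be improved. A single rotation leaves the SDF unchanged, but a rotation that drifts over time does not. Only stocks that are listed on both of two dates compare the rotations on those dates directly. Turnover therefore limits how much of the history helps to estimate the SDF on a given date.

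I work in a Gaussian economy with $K\ge3$ factors whose SDF is not spanned by the equal-weighted portfolio. Theorem 2.1 gives a lower bound for every listing pattern that is independent of returns. It holds at each such parameter value, even if the researcher knows the parameters and observes noisy proxies for all the factors. Theorem 2.2 attains the bound, up to constants, under stationary Poisson listings. The lifetime distribution is unrestricted, except that a fixed share of stocks must live at least $16(K+5)$ periods.

If all stocks live $\ell\ge16(K+5)$ periods, the optimal squared error is of order $1/T+1/N+1/(\ell\sqrt N)$. The last term has no counterpart in a balanced panel. With power-law lifetimes the rate changes at tail indices one and two. No fixed lifetime distribution with a finite mean among listed stocks delivers the order $1/T+1/N$ for all $N$ and $T$.

Latent factors in large panels have been studied since Connor and Korajczyk (1986). Bai (2003) obtains squared error of order $1/N+1/T$ for common components in balanced panels, and Bai and Ng (2021) and Xiong and Pelger (2023) allow missing data. Zaffaroni (2025) and Fortin, Gagliardini and Scaillet (2023) estimate factors within a short window. Bishop and Yu (2014), Lei and Ross (2023) and Zheng and Tang (2024) align factor estimates through overlapping subpanels in order to impute missing entries. My estimator borrows this idea, together with sample-splitting instruments as in Anatolyev and Mikusheva (2022). To reach the optimal rate it pools alignments over all time scales.

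The closest precision bounds are for additive models. Jochmans and Weidner (2019) express the variance of fixed effects through the Laplacian used below. Chen, Xi and Yu (2024) give upper and lower bounds for individual matrix entries in terms of effective resistance. Here the model is bilinear, and a stable factor distribution gives every date some information about its own rotation. The slow-rotation argument goes back to Mermin and Wagner (1966), and Abbe et al. (2018) use a version of it in group synchronization. Gloter and Jacod (2001) obtain a fourth-root rate from a similar balance between a random walk and noise. I know of no earlier work that gives the optimal rate for the SDF as a function of $N$, $T$ and the lifetime distribution.

Section 2 presents the economy, the lower bound and the estimator. Section 3 evaluates the rate, Section 4 applies it to block estimators, and Section 5 concludes. The Appendix contains the proofs.

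## 2 Economy

The excess return of stock $i$ is observed on a set of dates $\mathcal T_i\subset\{1,\dots,T\}$ and satisfies

$$R_{it}=\beta_i'f_t+e_{it}.\tag{2.1}$$

As in KK's latent case, $f_t\in\mathbb R^K$ is a vector of unobserved portfolio excess returns. The number $K$ is fixed and known. I call the collection $(\mathcal T_i)$ the listing pattern.

**Assumption 1.** *The variables $f_t\sim N(\lambda,\Sigma_f)$, $\beta_i\sim N(\mu_\beta,\Sigma_\beta)$ and $e_{it}\sim N(0,\sigma^2)$ are mutually independent and independent of the listing pattern. The matrices $\Sigma_f,\Sigma_\beta$ are positive definite, $\sigma>0$, and the expected number of stocks in the sample is finite.*

Let $V_f=\Sigma_f+\lambda\lambda'$ and $V_\beta=\Sigma_\beta+\mu_\beta\mu_\beta'$. The target is KK's SDF for excess returns,

$$m_t=1-\delta'f_t,\qquad \delta=V_f^{-1}\lambda,\tag{2.2}$$

which satisfies $\mathbb E[f_tm_t]=0$.

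### 2.1 Motivation using a Common Lifetime

Suppose that $N$ stocks are listed at each date and that each lives $\ell$ periods. Rotate the factors by an angle that rises from zero to $\theta$ and returns to zero over $H$ dates. Rotate each beta by the average angle during its life. At the peak, the SDF changes by an amount of order $\theta$.

Two things could reveal the change. The factor distribution is disturbed on $H$ dates, at a cost of order $\theta^2H$ in relative entropy. In addition, each of $NH$ returns moves by about $\theta\ell/H$, at a cost of order $\theta^2N\ell^2/H$. The sum is smallest at $H=\ell\sqrt N$, so a rotation with $\theta^2$ of order $1/(\ell\sqrt N)$ cannot be reliably detected.

### 2.2 Unbalanced Panels

#### 2.2.1 Lower Bound

The researcher observes the returns and the listing pattern. For the lower bound I allow two further sources of data, either of which may be absent:

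- exact observations of $G'f_t$, for a fixed matrix $G$;
- proxies $g_t=\Lambda f_t+\upsilon_t$, where the $\upsilon_t$ are i.i.d. Gaussian with a fixed nonsingular covariance matrix and are independent of everything else.

**Assumption 2.** *The span of $\mu_\beta$ and the columns of $G$ has dimension at most $K-2$ and does not contain $\delta$.*

When $G$ is absent, it suffices that $K\ge3$ and that $\delta$ is not a multiple of $\mu_\beta$. The second condition excludes economies in which the equal-weighted portfolio alone gives the SDF.

Define the symmetric $T\times T$ matrix $\mathcal L$ and the number $r_t$ by

$$x'\mathcal Lx=\mathbb E\sum_i\sum_{s\in\mathcal T_i}(x_s-\bar x_i)^2,\qquad r_t=\big[(I+\mathcal L)^{-1}\big]_{tt},\tag{2.3}$$

where $\bar x_i$ is the mean of $x$ over $\mathcal T_i$. The expectation is needed only for random patterns. The matrix $\mathcal L$ is the Laplacian of a network in which stocks connect dates. If each date is also grounded through a unit resistor, $r_t$ is the effective resistance from date $t$ to the ground.

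**Theorem 2.1.** *Let Assumptions 1 and 2 hold. For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$ and the parameters of the economy and the extra data, such that*

$$\mathbb P\big(|\widehat m_t-m_t|\le c\sqrt{r_t}\big)\le\eta$$

*for every $T$, every listing pattern, every date $t$ and every estimator $\widehat m_t$. The estimator may be randomized and may use the true parameters.*

In a balanced panel, $r_t=1/T+(1-1/T)/(1+N)$. To describe turnover, I use the following model.

**Assumption 3.** *For each $a\in\mathbb Z$ and $\ell\ge1$, the number of stocks listed exactly on $\{a,\dots,a+\ell-1\}$ is Poisson with mean $Np_\ell/\ell$, independently over $(a,\ell)$. Here $(p_\ell)$ is the distribution of a positive integer $L$ with $\mathbb P(L\ge16(K+5))\ge q_0$, for a fixed $q_0>0$. Only dates $1,\dots,T$ are observed.*

Thus $N$ is the expected size of each cross-section, and $L$ is the lifetime of a stock drawn from a cross-section. Define

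$$\Psi(\omega)=N\,\mathbb E\min(1,L^2\omega^2),\qquad \rho=\frac1T+\int_0^1\frac{d\omega}{1+\Psi(\omega)}.\tag{2.4}$$

**Proposition 2.1.** *Under Assumption 3, $r_t\ge\rho/(4\pi)$ for every $t$.*

#### 2.2.2 SDF Estimator

The estimator uses only the returns, the listing pattern and the listing parameters $(N,p)$. Write $\operatorname{avg}$ for an arithmetic mean, and set $\tau=K+5$.

*Cohorts.* A cohort is a set of stocks listed throughout a window of dates. The window consists of $2\tau$ consecutive formation dates and some holding dates. Let $R_i^{(1)},R_i^{(2)}\in\mathbb R^\tau$ be the returns on the two halves of the formation dates. Let $W$ contain the $K$ leading right singular vectors of $\operatorname{avg}_iR_i^{(1)}R_i^{(2)\prime}$. On a holding date $s$, the cohort yields $K$ portfolio returns,

$$x_s=\operatorname{avg}_i u_iR_{is},\qquad u_i=W'R_i^{(2)}.\tag{2.5}$$

*Chains.* A chain splices cohorts over consecutive blocks $J_1,\dots,J_B$ of a common length $h\ge2\tau$. Cohort 1 is formed just before $J_1$ and held in $J_1$. For $b\ge2$, cohort $b$ and a twin cohort are formed just before $J_{b-1}$ and held in $J_{b-1}\cup J_b$. Denote their returns by $x^b_s$ and $\tilde x^b_s$. The chain's output is $y_s=Q_bx_s^b$ for $s\in J_b$, where $Q_1=I$ and

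$$Q_b=Q_{b-1}\Big(\operatorname{avg}_{J_{b-1}}x_s^{b-1}\tilde x_s^{b\prime}\Big)\Big(\operatorname{avg}_{J_{b-1}}x_s^{b}\tilde x_s^{b\prime}\Big)^{-1}.\tag{2.6}$$

This matches the new portfolios to the old ones, with the twin as an instrument.

*Time scales.* The model is invariant under time reversal, so assume that at least $(T-1)/2$ dates follow $t$, and relabel $t$ as date $0$. Put

$$h_k=2^{k+1}\tau,\qquad I_k=\{h_k+1,\dots,2h_k\}.$$

Fix a tuning constant $\varepsilon\in(0,1/24]$. If $h_1>\varepsilon/\rho$, set $\widehat m_0=1$. Otherwise let $k_*$ be the largest $k$ with $h_k\le\varepsilon/\rho$.

A stock's remaining life counts the dates from the current one through its last. In a cross-section it is distributed as a variable $U$ that is uniform on $\{1,\dots,L\}$. Set $\mathcal U_{kj}=[4h_j,8h_j)$ for $0\le j<k$ and $\mathcal U_{kk}=[4h_k,\infty)$. Define

$$n_{kj}=\frac N{61}\mathbb P(U\in\mathcal U_{kj}),\qquad s_k=\sum_{j\le k}n_{kj}h_j^2,\qquad \mathcal J_k=\Big\{j\le k:\ n_{kj}h_j^2\ge\frac{s_k}{4(1+k-j)^2}\Big\}.$$

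For $j\in\mathcal J_k$, let $\pi_{kj}$ be weights proportional to $n_{kj}h_j^2$ that sum to one. The estimator has three ingredients.

1. A *starting cohort* of class $\mathcal U_{00}$ is formed on dates $1,\dots,2\tau$ and held on $\{0\}\cup I_0$. Its returns are $x_s$.
2. A *pilot chain* of class $\mathcal U_{00}$ covers $I_0\cup\dots\cup I_{k_*}$ with blocks of length $h_0$. Its output is $w_s$.
3. For each $k<k_*$ and $j\in\mathcal J_k$, a *linking chain* of class $\mathcal U_{kj}$ covers $I_k\cup I_{k+1}$ with blocks of length $h_j$. Its output is $y_s^{kj}$.

To keep the ingredients apart, give each stock one of 61 labels, independently and uniformly. One label is reserved for the starting cohort. Six serve the pilot, according to $b\bmod3$ and twin status. The other 54 serve the linking chains, according to $(k,j,b)\bmod3$ and twin status. A cohort consists of the stocks with its label that are listed on the first date of its window and have remaining life in its class on that date.

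With $Y_{kj}(I)=\operatorname{avg}_I y_s^{kj}w_s'$, define

$$\Gamma_k=\sum_{j\in\mathcal J_k}\pi_{kj}Y_{kj}(I_{k+1})^{-1}Y_{kj}(I_k),\qquad \phi=\big(\operatorname{avg}_{I_0}x_sw_s'\big)^{-1}x_0,$$

$$\widehat m_0=1-\big(\operatorname{avg}_{I_{k_*}}w_s\big)'\,\Gamma_{k_*-1}\cdots\Gamma_0\,\phi.\tag{2.7}$$

If any expression is undefined, set $\widehat m_0=1$. No date beyond $6h_{k_*}\le T/4$ is needed.

The vector $\phi$ expresses the date-0 factor in terms of the moments of $I_0$. Each $\Gamma_k$ carries this representation to an interval twice as long. The pricing equation is then solved on the last interval. The pilot serves only as an instrument and need not be precise.

**Theorem 2.2.** *Let Assumptions 1 and 3 hold, with the parameters of Assumption 1 in a compact set $\Theta$ of admissible values. For each $\eta\in(0,1)$ there are $\varepsilon$ and $C$, depending only on $(\eta,K,q_0,\Theta)$, such that (2.7) satisfies*

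$$\mathbb P\big(|\widehat m_t-m_t|>C\sqrt\rho\big)\le\eta$$

*for all $N$, $T$, $t$ and $(p_\ell)$. Combining these estimators over $\eta$ gives a single estimator whose error is $O_p(\sqrt\rho)$, uniformly over the same set.*

Under Assumptions 1–3, the optimal rate is therefore $\sqrt\rho$. Knowing the parameters of the economy does not improve it.

## 3 Performance under Specific Lifetime Distributions

Write $\asymp$ for equality up to positive constant factors.

**Corollary 3.1.** *Let Assumptions 1–3 hold and $N\ge2$. The optimal squared error in probability is of order $1/T$ plus the entry below. In the first row $\ell$ may vary with $N$ and $T$. In the other rows the lifetime distribution is fixed.*

| Lifetimes | Additional term |
|---|---|
| $L=\ell\ge16(K+5)$ | $1/N+1/(\ell\sqrt N)$ |
| $\mathbb EL^2<\infty$ | $N^{-1/2}$ |
| $\mathbb P(L\ge\ell)\asymp\ell^{-2}$ | $(N\log N)^{-1/2}$ |
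| $\mathbb P(L\ge\ell)\asymp\ell^{-\alpha}$, $1<\alpha<2$ | $N^{-1/\alpha}$ |
| $\mathbb P(L\ge\ell)\asymp\ell^{-1}$ | $(\log N)/N$ |
| $\mathbb P(L\ge\ell)\asymp\ell^{-\alpha}$, $0<\alpha<1$ | $1/N$ |

*For a fixed lifetime distribution, the order is $1/T+1/N$ for all $N,T$ if and only if $\int_0^1d\omega/\mathbb E\min(1,L^2\omega^2)<\infty$. This fails whenever $\mathbb EL<\infty$.*

The rate is governed by the upper tail of lifetimes. A thin tail of very long-lived stocks can change the exponent of $N$, while multiplying all lifetimes by a constant cannot.

## 4 Application to Block Estimators

Numbered references to KK are to the 2018 version.

**Corollary 4.1.** *Let Assumptions 1–3 hold with a fixed lifetime distribution and $\mathbb EL^2<\infty$. As $N,T\to\infty$, an estimator with $\widehat m_t-m_t=O_p(T^{-1/2})$ exists if and only if $\liminf N/T^2>0$.*

KK's Assumption 6 asks that $N^{1-c}/T\to\infty$ for some small $c>0$. Reading their $N$ as the size of a cross-section, $N=T^{3/2}$ qualifies. With latent factors, the best error at that size is of order $T^{-3/8}$. Their Theorem 2.3 concerns observed factors and is not contradicted. However, its rate cannot be extended to the latent-factor SDF under the same growth condition, by any estimator.

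**Corollary 4.2.** *Let Assumptions 1 and 2 hold. If the dates are divided into blocks of a fixed length and each $\mathcal T_i$ lies within one block, no estimator of $m_t$ is consistent.*

This covers betas that are redrawn in every block, which KK's conditions on beta moments allow. In that economy no data-based factor estimator can satisfy their Assumption 3, since its sample moments would give a consistent SDF.

In their empirical work, KK align blocks by regressing observed factors on the extracted ones. Both corollaries allow such data. Observed factors do not remove the lower bound if they have a fixed amount of independent Gaussian noise, or if they are exact but leave Assumption 2 in force.

## 5 Conclusion

Under Assumptions 1–3, stock turnover determines the optimal rate for a latent-factor SDF through the single integral (2.4). The results concern rates, and I have not tried to optimize the constants or the minimum lifetime. The lower bound uses the rotational symmetry of Gaussian betas. It is a minimax bound for any model that contains this economy, but a model with stable non-Gaussian beta features or informative firm characteristics might escape it. The case $K\le2$ with $\mu_\beta\ne0$ is outside its scope.

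## A Proofs

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\sigma_K$ is the $K$-th singular value. Write $\langle X\rangle=\mathbb E\min(1,|X|)$, which is subadditive in $X$, and $V_J=\operatorname{avg}_Jf_sf_s'$. Constants $c,C$ may change from line to line. They never depend on $N$, $T$, $t$ or $\varepsilon$, and they depend on the listing pattern only through $q_0$. Lemmas B.1–B.4 are proved in Appendix B.

**Proof of Theorem 2.1.** Replace $\beta_i$ by $\Sigma_\beta^{-1/2}\beta_i$ and $f_s$ by $\Sigma_\beta^{1/2}f_s$. This multiplies $\delta$, $\mu_\beta$ and $G$ by $\Sigma_\beta^{-1/2}$ and preserves Assumption 2. So take $\Sigma_\beta=I$.

Choose a plane that is orthogonal to the span in Assumption 2 and contains the nonzero component of $\delta$ orthogonal to that span. Let $O(\theta)$ rotate this plane by $\theta$ and fix its orthogonal complement. For $x\in\mathbb R^T$, let $\Phi_x$ map

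$$f_s\mapsto O(x_s)f_s,\qquad \beta_i\mapsto O(\bar x_i)\beta_i,$$

leaving the returns, proxies, listing pattern and any randomization unchanged. It also preserves $G'f_s$, and hence $\widehat m_t$.

Let $\varphi$ be the joint density of factors, betas, returns and proxies given the pattern. Since $\Phi_x$ preserves Lebesgue measure, $\varphi\circ\Phi_x$ defines a probability $\mathbb Q_x$ with $\mathbb Q_x(\Phi_x^{-1}E)=\mathbb P(E)$ for every event $E$. The relative entropy $\mathbb E[\log\varphi-\log\varphi\circ\Phi_x]$ has four kinds of terms.

- Betas contribute zero, because $O(\theta)\mu_\beta=\mu_\beta$.
- The factor $f_s$ contributes a smooth, periodic, nonnegative function of $x_s$ that vanishes at zero. This is at most $Cx_s^2$.
- The proxy $g_s$ contributes at most $C\,\mathbb E|(O(x_s)-I)f_s|^2\le Cx_s^2$.
- The return $R_{is}$ contributes $\mathbb E[(\beta_i'(O(x_s-\bar x_i)-I)f_s)^2]/(2\sigma^2)\le C(x_s-\bar x_i)^2$.

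After averaging over the pattern, the total is at most $Cx'(I+\mathcal L)x$. Let $x(\theta)$ be $\theta r_t^{-1/2}$ times column $t$ of $(I+\mathcal L)^{-1}$. Then $x_t(\theta)=\theta\sqrt{r_t}$ and the quadratic form equals $\theta^2$. By Pinsker's inequality, $\mathbb P$ and $\mathbb Q_{x(\theta)}$ differ by at most $C_1|\theta|$ in total variation.

Put $n=\lceil3/\eta\rceil$ and $\theta_0=n^{-1}\min\{1,\eta/(3C_1)\}$. Let $E$ be the event in the theorem. For $q=1,\dots,n$, define

$$E_q=\Phi_{x(q\theta_0)}^{-1}E=\big\{|\widehat m_t-1+\delta'O(q\theta_0\sqrt{r_t})f_t|\le c\sqrt{r_t}\big\}.$$

Then $\mathbb P(E_q)\ge\mathbb P(E)-\eta/3$. For $q\ne q'$, the event $E_q\cap E_{q'}$ implies

$$\big|\delta'\big(O(q\theta_0\sqrt{r_t})-O(q'\theta_0\sqrt{r_t})\big)f_t\big|\le2c\sqrt{r_t}.$$

Both angles lie in $[0,1]$, since $r_t\le1$. The variable inside the absolute value is therefore normal with standard deviation at least $\theta_0\sqrt{r_t}/C$. Hence $\mathbb P(E_q\cap E_{q'})\le Cc/\theta_0$. Bonferroni's inequality gives

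$$1\ge n\big(\mathbb P(E)-\eta/3\big)-n^2Cc/\theta_0 .$$

Thus $\mathbb P(E)\le2\eta/3+nCc/\theta_0$, which is at most $\eta$ for small $c$. ∎

**Proof of Proposition 2.1.** We have $r_t=\max_{x\ne0} x_t^2/x'(I+\mathcal L)x$. A constant vector gives $r_t\ge1/T$.

Next let $x$ be the restriction to $\{1,\dots,T\}$ of the square-summable sequence

$$z_s=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos(\omega(s-t))}{1+\Psi(\omega)}\,d\omega .$$

A stock with lifetime $\ell$ contributes at most $(2\ell)^{-1}\sum_{s,s'}(z_s-z_{s'})^2$ to (2.3), where the sum runs over its entire life. Sum over starting dates by Parseval's identity, and use $|1-e^{i\omega u}|^2\le4\min(1,\ell^2\omega^2)$ for $|u|\le\ell$. Weighting by $Np_\ell/\ell$ gives

$$x'(I+\mathcal L)x\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1+2\Psi(\omega)}{(1+\Psi(\omega))^2}\,d\omega\le2z_t.$$

Hence $r_t\ge z_t/2\ge(\rho-1/T)/(2\pi)$. Averaging the two bounds proves the claim. ∎

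**Proof of Theorem 2.2.** If $h_1>\varepsilon/\rho$, the error is $\delta'f_0$ and $\rho$ is bounded below, so the claim holds. Assume that $h_1\le\varepsilon/\rho$. Then $\rho\le\varepsilon/4$ and $\varepsilon/(2\rho)<h_{k_*}\le\varepsilon/\rho$.

*Step 1: Factors.* There is $\kappa\ge1$, independent of $\varepsilon$, such that with probability at least $1-\eta/2$,

$$|f_0|\le\kappa,\qquad\|V_{I_k}^{-1}\|\le\kappa,\qquad\operatorname{avg}_{I_k}(1+|f_s|)^2\le\kappa\qquad\text{for all }k\le k_*.\tag{A.1}$$

Indeed, Chebyshev's inequality gives $\mathbb P(\|V_{I_k}-V_f\|>\sigma_K(V_f)/2)\le C2^{-k}$. This handles all but a bounded number of indices. Markov's inequality and (B.2) handle the rest. Below, $C_\kappa$ denotes constants that may also depend on $\kappa$.

*Step 2: The pilot.* Multiplying every $w_s$ by one invertible matrix does not change (2.7). By Lemma B.4, we may therefore take $w_s=\Pi_b(f_s+\nu_s)$ on the pilot's event $\mathcal A_B$. The pilot covers at most $2h_{k_*}$ dates, and $h_{k_*}/n_{00}\le C\varepsilon$ by Lemma B.1. Lemma B.4 and Markov's inequality show that, outside probability $C\sqrt\varepsilon$, the event $\mathcal A_B$ holds and

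$$\max_b|\Pi_b-I|\le\varepsilon^{1/4},\qquad\max_s|\nu_s|\le\varepsilon^{1/4}.\tag{A.2}$$

Let $\mathcal E$ be the event that (A.1) and (A.2) hold, the starting cohort is good in the sense of Lemma B.3, and $\mathcal A_B$ holds for every chain. Lemmas B.1, B.3 and B.4 give $\mathbb P(\mathcal E^c)\le\eta/2+C\sqrt\varepsilon$.

On $\mathcal E$ we have $|w_s-f_s|\le2\varepsilon^{1/4}(1+|f_s|)$. Put $M_k=\operatorname{avg}_{I_k}f_sw_s'$. If $4\kappa^2\varepsilon^{1/4}\le1$, it follows that

$$|w_s|\le3(1+|f_s|),\qquad\|M_k^{-1}\|\le2\kappa.\tag{A.3}$$

The inverses in (2.7) exist almost surely on $\mathcal E$. Each determinant is a rational function of Gaussian holding-date residuals and is nonzero when they vanish. With $Z_k=M_{k+1}\Gamma_kM_k^{-1}$ and $\bar w=\operatorname{avg}_{I_{k_*}}w_s$,

$$1-\widehat m_0=\big[(M_{k_*}')^{-1}\bar w\big]'\,\big[Z_{k_*-1}\cdots Z_0\big]\,\big[M_0\phi\big].\tag{A.4}$$

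The next three steps show that the brackets are close to $\delta$, $I$ and $f_0$.

*Step 3: The middle bracket.* Let $\mathcal G$ be generated by all primitive variables except the active residuals of the linking chains, as defined before Lemma B.4. By Lemma B.1(i), $\mathcal G$ determines $\mathcal E$, the pilot and all passive data, and distinct chains have disjoint active residuals. In this step, set all error terms to zero off $\mathcal E$.

Fix a linking chain $(k,j)$, and use the notation of Lemma B.4 for it. For $l\in\{k,k+1\}$, write $A_1^{-1}Y_{kj}(I_l)=(I+\Xi_l)M_l$. Put $M(J_b)=\operatorname{avg}_{J_b}f_sw_s'$ and $\bar\nu_b=\operatorname{avg}_{J_b}\nu_sw_s'$. Averaging over the blocks in $I_l$,

$$\Xi_lM_l=\operatorname{avg}_b\big[S_bM(J_b)+\bar\nu_b\big]+\operatorname{avg}_b\big[(\Pi_b-I-S_b)M(J_b)+(\Pi_b-I)\bar\nu_b\big].\tag{A.5}$$

By (A.1) and (A.3), $\operatorname{avg}_b|M(J_b)|\le3\kappa$. Lemma B.4(ii) gives

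$$\mathbb E|\bar\nu_b|^2\le\frac{9\,\mathbb E\big[\chi_b\operatorname{avg}_{J_b}(1+|f_s|)^2\big]}{n_{kj}h_j}\le Cv_{kj},$$

with $v_{kj}$ as in Lemma B.1. The first average in (A.5) is thus linear in the chain's active residuals, centered given $\mathcal G$, and has second moment at most $C_\kappa v_{kj}$. The second average has $\langle\cdot\rangle\le C_\kappa v_{kj}$, by Lemma B.4(i) and the inequality $\min(1,ab)\le\min(1,a^2)+b^2$.

Now $Z_k=\sum_j\pi_{kj}Z_{kj}$, where $Z_{kj}=(I+\Xi_{k+1})^{-1}(I+\Xi_k)$ is computed for chain $(k,j)$. By (B.1),

$$Z_{kj}=I+X_{kj}+\Delta_{kj},\qquad\mathbb E|X_{kj}|^2+\langle\Delta_{kj}\rangle\le C_\kappa v_{kj},$$

where the $X_{kj}$ are independent and centered given $\mathcal G$. Put $X_k=\sum_j\pi_{kj}X_{kj}$. Lemma B.1(ii) yields

$$\sum_k\mathbb E|X_k|^2\le C_\kappa\rho,\qquad\sum_k\langle Z_k-I-X_k\rangle\le C_\kappa\sqrt{\varepsilon\rho}.$$

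Apply Lemma B.2. Markov's inequality, with threshold $\sqrt{\rho/\varepsilon}$ for the linear term and $\sqrt\rho$ for the remainder, gives

$$\mathbb P\big(\mathcal E,\ |Z_{k_*-1}\cdots Z_0-I|>2\sqrt{\rho/\varepsilon}\big)\le C_\kappa\sqrt\varepsilon.$$

*Step 4: The right bracket.* Apply Lemma B.3 to the starting cohort, and put $\bar\nu=\operatorname{avg}_{I_0}\nu_sw_s'$. Then

$$M_0\phi=(I+\bar\nu M_0^{-1})^{-1}(f_0+\nu_0).$$

On $\mathcal E$, both $\nu_0$ and $\bar\nu M_0^{-1}$ have second moments at most $C_\kappa/n_{00}\le C_\kappa\rho$. Outside probability $C_\kappa\varepsilon$, both have norm at most $\sqrt{\rho/\varepsilon}\le1/2$. In that case $|M_0\phi-f_0|\le C_\kappa\sqrt{\rho/\varepsilon}$.

*Step 5: The left bracket.* We have $\bar w-M_{k_*}'\delta=\operatorname{avg}_{I_{k_*}}w_sm_s$. Consider the filtration that starts with the pattern, labels and betas, and reveals factors and residuals in time order. For $s$ in block $b$ of the pilot, the variables

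$$\mathbf 1\{\mathcal A_b,\ |\Pi_b-I|\le1\}\,\Pi_b(f_s+\nu_s)m_s$$

are martingale differences with bounded second moments. This follows from Lemma B.4(ii)–(iii) and $\mathbb E[f_sm_s]=0$. They equal $w_sm_s$ on $\mathcal E$. Hence

$$\mathbb E\big[|(M_{k_*}')^{-1}\bar w-\delta|^2;\mathcal E\big]\le C_\kappa/h_{k_*}\le C_\kappa\rho/\varepsilon.$$

Outside probability $C_\kappa\varepsilon$, this error is at most $\sqrt\rho/\varepsilon$.

*Step 6: Conclusion.* The total excluded probability is at most $\eta/2+C_\kappa\sqrt\varepsilon$. Choose $\varepsilon$ so that this is at most $\eta$. On the remaining event, (A.4) and $\rho\le\varepsilon$ bound $|\widehat m_0-m_0|$ by $\sqrt\rho$ times a constant that depends only on $(\eta,K,q_0,\Theta)$.

For the last claim I intersect confidence intervals, as in Devroye et al. (2016). Taking $\eta=2^{-l}$ gives a closed interval of radius $C_l\sqrt\rho$ for each $l\ge1$. Find the smallest $\hat l$ such that the intervals with index at least $\hat l$ have a common point, and report the midpoint of their intersection. Report 1 if there is no such index. With probability at least $1-2^{1-l}$, all intervals with index at least $l$ contain $m_t$. Then $\hat l\le l$, and the error is at most $2C_l\sqrt\rho$. ∎

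**Proof of Corollary 3.1.** Let $H=\Psi/N$. If $L=\ell$, the integral in (2.4) equals

$$\frac{\arctan\sqrt N}{\ell\sqrt N}+\frac{1-1/\ell}{1+N}.$$

In general, $H(\omega)=\omega^2\int_0^{1/\omega}2u\,\mathbb P(L>u)\,du$. On $(0,1]$ this is of order $\omega^2$ when $\mathbb EL^2<\infty$, of order $\omega^2\log(e/\omega)$ for tail index 2, and of order $\omega^\alpha$ for tail index $\alpha<2$. Splitting the integral where $NH(\omega)=1$ gives the table.

By monotone convergence, $N\int_0^1(1+NH)^{-1}$ increases to $\int_0^1H^{-1}$, which gives the criterion. Finally, $H(\omega)\le\omega\,\mathbb EL$. ∎

**Proof of Corollaries 4.1 and 4.2.** In the first corollary, $\rho\asymp1/T+N^{-1/2}$, so $T\rho$ is bounded exactly when $\liminf N/T^2>0$. Apply Theorems 2.1 and 2.2 and Proposition 2.1. In the second, the indicator $x$ of the block containing $t$ has $x'\mathcal Lx=0$. Hence $r_t$ is at least the reciprocal of the block length, and Theorem 2.1 applies. ∎

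## B Supplementary Proofs

**Lemma B.1.** *Let Assumption 3 hold, with $\varepsilon\le1/24$ and $h_1\le\varepsilon/\rho$.*

*(i) No stock belongs to two cohorts whose windows share a date.*

*(ii) Put $v_{kj}=3h_k/(n_{kj}h_j^2)$. With sums over $k<k_*$ and $j\in\mathcal J_k$,*

$$\frac1{n_{00}}\le C\rho,\qquad\sum\pi_{kj}^2v_{kj}\le C\rho,\qquad\sum h_jv_{kj}\le C\varepsilon,\qquad\sum v_{kj}\le C\sqrt{\varepsilon\rho}.$$

Chain $(k,j)$ has $B=3h_k/h_j$ blocks, so $v_{kj}=B/(n_{kj}h_j)$ and $h_jv_{kj}=B/n_{kj}$.

**Proof.** (i) Only distinct cohorts with the same label matter. Within one chain their indices differ by at least 3, so their windows are disjoint. The windows of stage $k$ lie in $(h_k-2\tau,h_{k+2}]$, so stages at least 3 apart share no date. The remaining case has equal $k$ and $j'\ge j+3$. On any date of its window, a stock of class $j$ has remaining life below $8h_j$. A stock of class $j'$ has remaining life above $h_{j'}\ge8h_j$, because its window has at most $3h_{j'}$ dates.

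(ii) If $U\in\mathcal U_{kj}$, then $h_j\ge\min(U,h_k)/8$. Given $L\ge16\tau=8h_0$, we have $U\ge L/2\ge4h_0$ with probability at least one half. Therefore

$$s_k\ge cN\,\mathbb E\big[\min(L,h_k)^2;\,L\ge16\tau\big]\ge cq_0\,h_k^2\,\Psi(1/h_k).$$

The second inequality holds because increasing functions of $L$ are nonnegatively correlated.

Since $\Psi$ is nondecreasing, integration over the intervals $[1/(2h_k),1/h_k]$ gives

$$\sum_k\frac1{h_k(1+\Psi(1/h_k))}\le2\rho.$$

For $k\le k_*$ this implies $1+\Psi(1/h_k)\ge1/(2\varepsilon)\ge2$. Hence $v_k:=h_k/s_k$ satisfies $\sum_{k\le k_*}v_k\le C\rho$. The term $k=0$ gives the first bound.

The indices outside $\mathcal J_k$ contribute at most $s_k\sum_{i\ge1}(4i^2)^{-1}<s_k/2$ to $s_k$. Thus $\sum_j\pi_{kj}^2v_{kj}\le6v_k$, which gives the second bound.

For $j\in\mathcal J_k$ we have $v_{kj}\le12(1+k-j)^2v_k$. It follows that

$$\sum_jh_jv_{kj}\le Ch_kv_k,\qquad\sum_jv_{kj}\le C(1+k)^3v_k\le C\sqrt{h_k}\,v_k.$$

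Using $h_k\le\varepsilon/\rho$ gives the last two bounds. ∎

**Lemma B.2.** *Let $X_1,\dots,X_B$ be $K\times K$ matrices that are independent and centered given some $\sigma$-field, with $v=\sum_b\mathbb E|X_b|^2$. Let $\Delta_1,\dots,\Delta_B$ be arbitrary random matrices. Put $S_b=\sum_{q\le b}X_q$ and $\Pi_b=(I+X_1+\Delta_1)\cdots(I+X_b+\Delta_b)$. Then*

$$\mathbb E\max_b|S_b|^2\le4v,\qquad\Big\langle\max_b|\Pi_b-I-S_b|\Big\rangle\le C\Big(v+\sum_b\langle\Delta_b\rangle\Big).$$

**Proof.** The bounds are linear in the moments, so it suffices to prove them conditionally. The first is Doob's inequality. For the second we may assume $v\le1$.

The product $P_b=(I+X_1)\cdots(I+X_b)$ is a martingale, with $\mathbb E|P_b|^2\le K\prod_q(1+\mathbb E|X_q|^2)\le Ke$. Also,

$$P_b-I=\sum_{q\le b}P_{q-1}X_q,\qquad P_b-I-S_b=\sum_{q\le b}(P_{q-1}-I)X_q.$$

These martingales have second moments at most $Cv$ and $Cv^2$, respectively. By Doob's inequality, $\mathbb E\max_b|P_b-I-S_b|\le Cv$.

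Outside probability $Cv+6\sum_b\langle\Delta_b\rangle$, we have $\max_b|P_b-I|\le1/2$ and $\sum_b|\Delta_b|\le1/6$. On that event $\|P_q^{-1}P_b\|\le3$, and telescoping gives

$$\Pi_b-P_b=\sum_{q\le b}\Pi_{q-1}\Delta_qP_q^{-1}P_b.$$

This implies $\max_b\|\Pi_b\|\le3$, and then $\max_b|\Pi_b-P_b|\le9\sum_b|\Delta_b|$. ∎

Two elementary facts are also needed. First, $(I+\Xi)^{-1}(I+\tilde\Xi)-I-(\tilde\Xi-\Xi)=-(I+\Xi)^{-1}\Xi(\tilde\Xi-\Xi)$. Treating $|\Xi|\le1/2$ and $|\Xi|>1/2$ separately gives

$$\min\big\{1,\ |(I+\Xi)^{-1}(I+\tilde\Xi)-I-\tilde\Xi+\Xi|\big\}\le C\min\big\{1,\ |\Xi|^2+|\tilde\Xi|^2\big\}.\tag{B.1}$$

Second, if $J$ has $h\ge K+5$ dates, then

$$\mathbb E\|V_J^{-1}\|^2\le C.\tag{B.2}$$

Indeed, $hV_J$ dominates the centered sum of squares, which is Wishart with $h-1$ degrees of freedom. The $j$-th diagonal entry of its inverse is $(\Sigma_f^{-1})_{jj}$ divided by a chi-square variable with $h-K$ degrees of freedom (Muirhead, 1982, Section 3.2). The reciprocal of that variable has second moment $1/((h-K-2)(h-K-4))$.

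**Lemma B.3.** *Under Assumption 1, consider a cohort selected from the pattern and labels, whose size is Poisson with mean $n$. Let $A=\operatorname{avg}_iu_i\beta_i'$. There are an event, on which the cohort is called good, and a variable $\chi\ge0$, both determined by the pattern, labels, betas and formation-date variables, with the following properties. The cohort is good outside probability $C/n$, and $\mathbb E\chi\le C$. For a good cohort, $A$ is invertible, and on holding dates*

$$x_s=A(f_s+\nu_s),\qquad\nu_s=A^{-1}\operatorname{avg}_iu_ie_{is}.$$

*Given all primitive variables other than the cohort's holding-date residuals, the $\nu_s$ are independent and centered, with second moments at most $\chi/n$.*

**Proof.** Let $F_1,F_2$ be the $\tau\times K$ factor matrices on the two halves of the formation dates. Put

$$\gamma=\sigma_K(F_1V_\beta F_2')\ge\sigma_K(F_1)\sigma_K(V_\beta)\sigma_K(F_2).$$

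Independence of $F_1$ and $F_2$, (B.2) and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\gamma^{-2}(1+|F_1|^2)(1+|F_2|^2)\big]\le C.\tag{B.3}$$

Let $H=\operatorname{avg}_iR_i^{(1)}R_i^{(2)\prime}$ and $H_e=\operatorname{avg}_ie_i^{(1)}R_i^{(2)\prime}$, and put $d=|H-F_1V_\beta F_2'|+|H_e|$. Call the cohort good if its size is at least $n/2$ and $d\le\gamma/2$.

The size condition fails with probability at most $4/n$. Given the factors and the membership, the two matrices in $d$ are averages of i.i.d. centered terms with second moments at most $C(1+|F_1|^2)(1+|F_2|^2)$. Chebyshev's inequality and (B.3) bound the total failure probability by $C/n$.

We have $HW=F_1A'+H_eW$ and $\sigma_K(HW)=\sigma_K(H)$. For a good cohort, Weyl's inequality gives $\|F_1\|\sigma_K(A)\ge\gamma-d\ge\gamma/2$. Since $|u_i|\le|R_i^{(2)}|$, the variance bound holds with

$$\chi=8\sigma^2\|F_1\|^2\gamma^{-2}\operatorname{avg}_i|R_i^{(2)}|^2,$$

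taken as zero for an empty cohort. Finally, (B.3) gives $\mathbb E\chi\le C$. ∎

The *active residuals* of a chain are those of its non-twin cohorts on their holding dates. Its *passive data* are the pattern, labels, betas and factors, together with all other residuals of its cohorts and twins within their windows.

**Lemma B.4.** *Under Assumption 1, consider one of the chains in Section 2.2.2, with $B$ blocks of length $h$ and mean cohort size $n$. Put $v=B/(nh)$. There are events $\mathcal A_1\supset\dots\supset\mathcal A_B$, determined by the passive data, with $\mathbb P(\mathcal A_B^c)\le CB/n$, such that on $\mathcal A_b$*

$$y_s=A_1\Pi_b(f_s+\nu_s),\qquad s\in J_b,$$

*where $A_1$ is invertible. Moreover:*

*(i) On $\mathcal A_B$ there are matrices $S_b$, linear in the active residuals with coefficients determined by the passive data, such that*

$$\mathbb E\big[\max_b|S_b|^2;\mathcal A_B\big]\le Cv,\qquad\Big\langle\mathbf 1_{\mathcal A_B}\max_b|\Pi_b-I-S_b|\Big\rangle\le Cv.$$

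*(ii) For $s\in J_b$, $\nu_s$ is the noise of cohort $b$ from Lemma B.3. The corresponding variable $\chi_b$ is independent of the factors in $J_b$.*

*(iii) The event $\mathcal A_b$ and the matrix $\Pi_b$ depend on no factor or residual from $J_b$ or later.*

**Proof.** Write $x_s^b=A_b(f_s+\nu_s^b)$ and $\tilde x_s^b=\tilde A_b(f_s+\tilde\nu_s^b)$, as in Lemma B.3. Call link $b\ge2$ good if its twin is good and, with $J=J_{b-1}$,

$$\operatorname{avg}_J|\tilde\nu_s^b|^2\le\sigma_K(V_J)/4.$$

The twin is formed before $J$, so its $\chi$ is independent of $V_J$. By Markov's inequality and (B.2), a link fails to be good with probability at most $C/n$. Let $\mathcal A_b$ be the event that all cohorts and links up to $b$ are good.

For a good link, put $z_s=f_s+\tilde\nu_s^b$ and $D=\operatorname{avg}_Jf_sz_s'$. The Cauchy–Schwarz inequality gives $\|V_J^{-1/2}DV_J^{-1/2}-I\|\le1/2$. Also $\operatorname{avg}_J|V_J^{-1/2}z_s|^2\le2K+1/2$. Therefore

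$$\operatorname{avg}_J|z_s'D^{-1}|^2\le C\|V_J^{-1}\|.$$

Define

$$\xi_b^-=\operatorname{avg}_J\nu_s^{b-1}z_s'D^{-1},\qquad\xi_b^+=\operatorname{avg}_J\nu_s^bz_s'D^{-1}.$$

The matrix $I+\xi_b^+$ is almost surely invertible, since its determinant is a nonzero polynomial in Gaussian residuals. The twin's matrix $\tilde A_b$ cancels in (2.6), leaving

$$Q_bA_b=Q_{b-1}A_{b-1}(I+\xi_b^-)(I+\xi_b^+)^{-1}.$$

This proves the representation, with $\Pi_b=\prod_{q=2}^b(I+\xi_q^-)(I+\xi_q^+)^{-1}$ in increasing order of $q$. Claims (ii) and (iii) follow from the dates involved.

The matrices $\xi_b^\pm$ are linear in disjoint sets of active residuals. They are thus independent and centered given the passive data, with conditional second moments at most

$$C(\chi_{b-1}+\chi_b)\|V_J^{-1}\|/(nh).$$

Both cohorts are formed before $J$, so this bound has expectation at most $C/(nh)$. By (B.1), $(I+\xi_b^+)^{-1}=I-\xi_b^++\Delta_b$ with $\min(1,|\Delta_b|)\le C|\xi_b^+|^2$.

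Set these terms to zero off $\mathcal A_B$, and apply Lemma B.2 to the $2(B-1)$ matrices in the product. This gives (i), with $S_b=\sum_{q=2}^b(\xi_q^--\xi_q^+)$. ∎
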